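# Active learning from positive and unlabeled examples on arbitrary distributions: a three-halves law

Claude

*Autonomous unpublished manuscript*

## Abstract

In active learning from positive and unlabeled data (active PU learning), every instance carries one coin of bias $\omega$, and a label request is answered only if the instance is positive and its coin shows heads. The existing analysis requires a continuous data distribution. We remove this requirement, allowing the learner to abstain on the instances whose requests went unanswered, and determine the worst-case price of PU feedback. If a hypothesis class can be actively learned on all distributions from $\Lambda$ ordinary labels, then it can be learned to the same accuracy from $\tilde O(\Lambda^{3/2}/\omega)$ PU requests and a polynomial-size pool. The reduction is black-box, and the exponent $3/2$ is optimal.

## 1 Introduction

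Many sources of supervision can confirm that an instance is positive but can never confirm that it is negative. A user who follows a recommendation is interested in it, whereas a user who ignores it may be interested as well. Learning from such data is called PU learning (Liu et al., 2002; Elkan & Noto, 2008).

An active learner chooses which instances of an unlabeled pool are sent for labeling, and may thereby need far fewer labels than a passive learner. Mansouri, Zilles and Ben-David (2026) began the theory of active PU learning. In their model a positive instance answers with probability $\omega$, and this is decided once per instance, so that asking again is useless. For continuous distributions they bound the number of requests by roughly $\theta^2 d\ln(1/\varepsilon)/\omega$, plus a term that depends on the class prior. Here $\theta$ is the disagreement coefficient and $d$ is the VC dimension.

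Their discussion centers on how much more this feedback costs than ordinary labels. They leave discrete distributions as an open problem, and suggest that in this case the learner be excused from classifying the instances that did not answer.

We adopt this suggestion and compare the two kinds of feedback for every hypothesis class. Let $\Lambda(\varepsilon)$ be the distribution-free label complexity of realizable active learning of a class, and let $\Lambda^{\mathrm{PU}}_\omega(\varepsilon)$ be its PU counterpart. Our main result (Theorem 5.1 and Corollary 5.2) is that every class satisfies

$$
\Lambda^{\mathrm{PU}}_\omega(\varepsilon)=\tilde O\!\left(\frac{\Lambda(\varepsilon)}{\omega\sqrt{\varepsilon}}\right)
\qquad\text{and}\qquad
\Lambda^{\mathrm{PU}}_\omega(\varepsilon)=\tilde O\!\left(\frac{\Lambda(\varepsilon)^{3/2}}{\omega}\right).
$$

The learner needs only a lower bound on $\omega$, and nothing depends on the class prior. We complement this with three lower bounds.

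- Both upper bounds are attained up to logarithmic factors (Theorem 6.3). This remains true for continuous distributions unless the pool is exponentially large.
- The comparison cannot be made one distribution at a time. Once atoms are allowed, the number of requests can be exponential in $\theta$, $d$ and $\ln(1/\varepsilon)$ (Proposition 6.4).
- The exponent $3/2$ depends on all coins having the same bias. Otherwise no exponent below $2$ is possible (Proposition 6.5).

Our results concern the number of requests. The reduction is not computationally efficient, and we do not optimize logarithmic factors.

### 1.1 Related Work

The standard way to make an active learner tolerate noise is to repeat each request (Kääriäinen, 2006), which a single coin per instance rules out. Hanneke and Yang (2015) imitate repetition with pool points that the class can hardly distinguish. They assume an inexhaustible pool with independent label noise at every draw. Such look-alikes need not exist in a pool of polynomial size or in the support of a discrete distribution. Balcan and Feldman (2013) avoid repetition for learners that are expressed through statistical queries.

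General methods that do not rely on repetition pay a factor of the dimension. This applies to disagreement-based bounds, including that of Mansouri et al. (2026). It applies to random requests followed by passive PU learning, which cost $\tilde O(d/(\omega\varepsilon))$ (Liu et al., 2002; Mansouri & Ben-David, 2025). It also applies to the competitive agnostic learner of Price and Zhou (2023), whose overhead is the logarithm of a covering number. Since $d$ can be as large as $\Lambda(\varepsilon)$, such bounds do not go below the exponent $2$.

Several ingredients of our proof have precedents. Lemma 4.2 is a leave-one-out argument in the tradition of Haussler, Littlestone and Warmuth (1994). Kane et al. (2017) iterate a related symmetry argument in active learning with comparisons. Building a short list of containers from small fingerprints, one level at a time, comes from extremal combinatorics (Balogh et al., 2015; Saxton & Thomason, 2015). Running a learner on guessed labels and validating the outcomes is the scheme of Hopkins et al. (2022). The new step is to show that any active learner produces containers from an almost entirely one-sided sample, so that very few labels have to be guessed.

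## 2 Preliminaries

### 2.1 Active Learning

Let $\mathcal H$ be a class of at least three binary functions on a domain $\mathcal X$, with VC dimension $d<\infty$. We identify a function with its set of positive points and make the usual measurability assumptions. A learner receives an unlimited i.i.d. pool from a distribution $\mathcal D$, labeled by an unknown $\ell\in\mathcal H$. The error of $f$ is $\operatorname{err}_{\mathcal D}(f,\ell)=\mathcal D(f\triangle\ell)$.

**Definition 2.1.** $\Lambda(\varepsilon)$ is the least $q$ for which some learner, reading the true labels of at most $q$ adaptively chosen pool points, has error at most $\varepsilon$ with probability at least $3/4$, for every $\mathcal D$ and every $\ell\in\mathcal H$.

**Definition 2.2** (Star number; Hanneke & Yang, 2015). The star number $\mathfrak s$ is the supremum of all $u$ for which there are $x_1,\dots,x_u\in\mathcal X$ and $h_0,\dots,h_u\in\mathcal H$ such that, for $i,j\ge1$, we have $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$.

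**Theorem 2.3** (Hanneke & Yang, 2015, Theorem 3). *For $\varepsilon\in(0,1/9)$,*

$$
\Lambda(\varepsilon)=\Omega\big(\max\{d,\ \min\{\mathfrak s,1/\varepsilon\}\}\big)
\qquad\text{and}\qquad
\Lambda(\varepsilon)=O\big(\mathfrak s\ln(1/\varepsilon)\big).
$$

*The same bounds, with universal constants, hold for every failure probability $\delta\in(0,1/3)$ in place of $1/4$.*

**Remark 2.4** (Amplification). Suppose that each of $u$ successive runs succeeds with conditional probability at least $3/4$. By Hoeffding's inequality, more than half of them succeed with probability at least $1-e^{-u/8}$. Suppose also that successful outputs are within distance $a$ of $\ell$ in some pseudometric. Then some output is within $2a$ of more than half of the outputs, and every such *central* output is within $3a$ of $\ell$.

We use supervised learners in the following form.

**Definition 2.5.** A *$(Q,\beta)$-labeler* receives a finite unordered set $S\subseteq\mathcal X$ and a random seed. It adaptively reads the labels of at most $Q$ points of $S$ and then predicts a label for every point of $S$. Whenever the labels come from a member of $\mathcal H$, its expected number of wrong predictions is at most $\beta|S|$.

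**Lemma 2.6.** *For $\alpha\in(0,1/9)$ there is a $(Q,4\alpha)$-labeler with $Q=\lceil 8\ln(1/\alpha)\rceil\,\Lambda(\alpha)$.*

*Proof.* Run an optimal learner $\lceil 8\ln(1/\alpha)\rceil$ times on the uniform distribution over $S$, and return a central output if there is one. By Remark 2.4, the error exceeds $3\alpha$ with probability at most $\alpha$. ∎

### 2.2 Passive Learning

**Theorem 2.7** (Relative uniform convergence; see Haussler, 1992). *There is a constant $M_1$ with the following property. Let $\mathcal F$ be a family of sets of VC dimension at most $v$, where $v\ge1$. Let $\varepsilon\in(0,1/9)$ and*

$$m\ge M_1\frac{v\ln(1/\varepsilon)+\ln(1/\delta)}{\varepsilon}.$$

*Then, with probability at least $1-\delta$, the empirical measure $\hat{\mathcal D}$ of $m$ i.i.d. points satisfies $\mathcal D(F)\le 2\hat{\mathcal D}(F)+\varepsilon/2$ for all $F\in\mathcal F$.*

For a binomial variable $X$ with mean $\mu$ we use the Chernoff and Bernstein bounds

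$$
\Pr[X\le\mu/2]\le e^{-\mu/8},\qquad
\Pr[|X-\mu|\ge a]\le 2\exp\!\Big(-\frac{a^2}{2\mu+2a/3}\Big).
\tag{1}
$$

## 3 Setup

Every instance has a coin that shows heads with probability $\omega$. The coins of distinct instances are independent, and each is tossed only once. A request for $x$ returns $1$ if $\ell(x)=1$ and the coin of $x$ shows heads. Otherwise it returns $\star$.

We call an instance *fresh* if it has not been requested. Given the history of the learner, the coins of the fresh instances are still independent with bias $\omega$.

Following the suggestion of Mansouri et al. (2026), an output $f$ is not charged on the set $Z_\star$ of instances that returned $\star$:

$$
\operatorname{err}^\star_{\mathcal D}(f,\ell):=\mathcal D\big((f\triangle\ell)\setminus Z_\star\big).
$$

For continuous $\mathcal D$ this is the ordinary error. In general, after $q$ requests the two differ by at most $q$ times the mass of the largest atom.

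Different instances may have identical features. To allow for this, every instance carries a *tag* in $[0,1]$ that all hypotheses ignore. Tags do not change $d$, $\mathfrak s$ or $\Lambda$, and a constant tag recovers the untagged model. Our upper bounds make no use of them.

**Definition 3.1.** $\Lambda^{\mathrm{PU}}_\omega(\varepsilon)$ is the least $q$ for which some learner, knowing $\omega$ and making at most $q$ requests, achieves $\operatorname{err}^\star_{\mathcal D}\le\varepsilon$ with probability at least $7/8$, for every $\mathcal D$ and every $\ell\in\mathcal H$.

Our algorithms receive only a lower bound $\omega_0\le\omega$.

**Remark 3.2.** With atoms, some such input is necessary. Let $\mathcal D$ have a positive atom of mass $1/2$ and an atomless part that is entirely positive or entirely negative. If that part is negative and $\omega=1/2$, then with probability $1/2$ all feedback is $\star$. A successful learner must therefore, for some finite $q$, stop within $q$ unanswered requests and call the part negative with probability at least $1/2$. It then fails with probability at least $1/4$ when the part is positive and $\omega\le 1/(2q)$.

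## 4 Analysis on a Finite Pool

In this section we are given a set $U$ of $n$ distinct fresh instances and an accuracy $\gamma\in(0,1)$. The goal is to mislabel at most $\gamma n$ of the instances that are still fresh at the end. We fix a $(Q,\beta)$-labeler $\mathcal A$ with $Q\ge1$ and $0<\beta\le\min\{1,200\gamma\}$. Here $\tilde O$ hides factors polylogarithmic in $n/\gamma$. The learner is Algorithm 3, and it is analyzed in Theorem 4.5.

Consider a region $A$ on which the current classifier predicts a label $c$. Call a point *regular* if its true label is $c$, and *exceptional* otherwise. Suppose that at most an $r$ fraction of $A$ is exceptional. We look for a *container*, that is, a small subset of $A$ holding nearly all exceptional points. When the container is not much larger than $r|A|$, passive learning inside it halves the error. The difficult case is $c=1$, where rare negatives hide among many silent positives. It rests on three ideas.

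1. Plant a few exceptional points in a sample of regular points. The labeler has to find the planted points, yet it can inspect only a small part of the sample. By symmetry, it singles out a new exceptional point almost always, and a new regular point rarely.
2. PU feedback supplies the regular points. The planted points have to be guessed, but there are only $\tilde O(\beta Q)$ of them. By iterating, $\tilde O(Q/\sigma)$ positive examples yield a list of $\exp(\tilde O(\beta Q))$ sets of relative size about $\sigma$, one of which is a container.
3. Small sets have small sampling variance, so $\tilde O(\sigma\beta Q/r^2)$ further positive examples suffice to select from the list.

The two costs balance at $\sigma=r/\sqrt\beta$, where both equal $\tilde O(Q\sqrt\beta/r)$. For $\beta\approx r\approx\varepsilon$ this is $\tilde O(Q/\sqrt\varepsilon)$.

We use the parameters

$$
L=\lceil\log_2(1/\gamma)\rceil,\qquad
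\eta=\frac1{200L^2},\qquad
w=\Big\lceil\frac Q\eta\Big\rceil,\qquad
b=\Big\lfloor\frac{\beta w}{\eta^3}\Big\rfloor .
$$

The value $b=0$ is allowed. To *probe* a set at rate $p$ means to request each of its points independently with probability $\min\{p,1\}$. A point is *found* if it returns $1$.

**Definition 4.1.** Let $c\in\{0,1\}$, let $W$ and $Y$ be disjoint subsets of a finite set $R$, and let $\xi$ be a seed. For $x\in R\setminus(W\cup Y)$, simulate $\mathcal A$ on $W\cup Y\cup\{x\}$ with seed $\xi$, answering $c$ on $W$ and $1-c$ on $Y$. The point $x$ is *flagged* if $\mathcal A$ tries to read its label, which ends the simulation, or if $\mathcal A$ finishes and predicts $1-c$ at $x$. Let $\operatorname{Con}_c(R,W,Y;\xi)$ consist of $Y$ and all flagged points.

Computing this set requires no requests.

---

**Algorithm 1:** $\operatorname{List}(A,c,\sigma,G)$

**Input:** a finite set $A$, a label $c$, a ratio $\sigma$, and a sequence $G$ of distinct points of $A$.

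1. Draw independent seeds $\xi_1,\dots,\xi_L$.
2. For every sequence $Y_1,\dots,Y_L$ of subsets of $A$ of size at most $b$, compute a set $R$ as follows. Start with $R\leftarrow A$. For $j=1,\dots,L$, as long as $|R|>2\sigma|A|$:
   - Let $W_j$ be the first $w$ entries of $G$ that lie in $R$.
   - If there are fewer than $w$ such entries, or if $Y_j\not\subseteq R\setminus W_j$, set $R\leftarrow\varnothing$.
   - Otherwise set $R\leftarrow\operatorname{Con}_c(R,W_j,Y_j;\xi_j)$.
3. Return the list of the resulting sets, replacing any set larger than $2\sigma|A|$ by $\varnothing$.

---

**Algorithm 2:** $\operatorname{Shrink}(A,c,k)$

**Input:** a set $A$ of fresh points, a label $c$, and a bound $k$ on the number of exceptional points.

1. Set $N\leftarrow|A|$ and $r\leftarrow k/N$. Set $\sigma\leftarrow\min\{1/4,\ r/\sqrt\beta\}$ if $c=1$, and $\sigma\leftarrow1/4$ if $c=0$. Set $t\leftarrow\lceil Lw/(\eta\sigma)\rceil$.
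2. If $N\le 4t/\omega_0$, request all of $A$ and return $\varnothing$.
3. If $c=1$, probe $A$ at rate $4t/(\omega_0N)$. If fewer than $t$ points are found, return $\varnothing$. Otherwise let $G$ be a uniformly random sequence of $t$ distinct found points. Set $\mathcal L\leftarrow\operatorname{List}(A,1,\sigma,G)$ and $v\leftarrow2\sigma N$.
4. If $c=0$, order $A$ uniformly at random and set $z\leftarrow\lfloor 2tr/\eta\rfloor$. For each $F\subseteq A$ with $|F|\le z$, let $G_F$ be the first $t$ points of $A\setminus F$. Set $\mathcal L\leftarrow\bigcup_F\operatorname{List}(A,0,\sigma,G_F)$ and $v\leftarrow k$.
5. Let $A'$ be the set of fresh points of $A$. Replace each $C\in\mathcal L$ by a subset of $A'$ that contains $C\cap A'$ and has exactly $\min\{|A'|,\lfloor2\sigma N\rfloor\}$ points.
6. If $|\mathcal L|=1$, select its only member. Otherwise probe $A'$ at rate
$$p=\frac{3v\ln(2|\mathcal L|/\eta)}{\omega_0\eta^2k^2},$$
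and select the member containing the fewest found points if $c=1$, or the most if $c=0$.
7. Return the fresh points of the selected set.

---

**Algorithm 3:** Active PU learning on a finite pool $U$

1. Set $f\leftarrow0$ on $U$.
2. For $i=0,\dots,L-1$, with $k\leftarrow n2^{-i}$:
   - For $c\in\{0,1\}$, let $A_c$ be the set of fresh points where $f=c$. While $|A_c|>k/\eta^4$, set $A_c\leftarrow\operatorname{Shrink}(A_c,c,k)$.
   - Probe $C=A_0\cup A_1$ at rate $8\big(d\ln(n+1)+\ln(1/\eta)\big)/(\omega_0k)$.
   - Among the $h\in\mathcal H$ that contain all points just found, choose one minimizing $|h\cap C|$. Set $f\leftarrow h$ on $C$.
3. Return $f$.

---

**Lemma 4.2.** *Assume $\beta\le\eta^3$. Let $M$ and $E$ be the sets of regular and exceptional points of $R$, with $|M|>w$. Independently, draw a uniform $w$-subset $W$ of $M$, a uniform subset $Y$ of $E$ of size $\min\{b,|E|\}$, and a seed $\xi$. Then $C=\operatorname{Con}_c(R,W,Y;\xi)$ satisfies*

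$$
\mathbb E|C\cap M|\le2\eta|M|
\qquad\text{and}\qquad
\mathbb E|E\setminus C|\le2\eta^3|E|.
$$

*Proof.* Write $S=W\cup Y\cup\{x\}$. Call the run of $\mathcal A$ on $S$ with seed $\xi$ and the labels of $\ell$ the *true run*. It depends on $W$, $Y$ and $x$ only through $S$. The simulation in Definition 4.1 coincides with the true run until the label of $x$ is read. Note that $b\le w$, so $|S|\le2w+1$.

First let $x$ be uniform in $M\setminus W$. It is flagged only if the true run reads it or mispredicts it. Given $S$ and $\xi$, the point $x$ is uniform among the $w+1$ points of $S\cap M$. Hence

$$
\Pr[x\text{ is flagged}]\le\frac{Q+\beta(2w+1)}{w+1}\le\eta+2\beta\le2\eta .
$$

Since $C\cap W=\varnothing$, this proves the first inequality.

If $|E|\le b$, then $E=Y\subseteq C$. Otherwise let $x$ be uniform in $E\setminus Y$. It is unflagged only if the true run mispredicts it. Given $S$ and $\xi$, it is uniform among the $b+1$ points of $S\cap E$. Since $b+1>\beta w/\eta^3$,

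$$
\Pr[x\text{ is not flagged}]\le\frac{\beta(w+b+1)}{b+1}\le\eta^3+\beta\le2\eta^3 .
$$

Since $Y\subseteq C$, this proves the second inequality. ∎

**Lemma 4.3.** *The list $\operatorname{List}(A,c,\sigma,G)$ has at most $(N+1)^{bL}$ members, where $N=|A|$. Suppose further that:*

- *$\beta\le\eta^3$;*
- *$A$ has at most $k$ exceptional points, and $\gamma<k/N\le\sigma$;*
- *$G$ is a uniformly random sequence of $t\ge Lw/(\eta\sigma)$ distinct regular points of $A$.*

*Then, with probability at least $1-6\eta$, some member of the list omits at most $\eta k$ exceptional points.*

*Proof.* There are at most $(N+1)^b$ choices for each $Y_j$, which gives the size bound.

Let $M$ and $E$ be the regular and exceptional points of $A$. Regard $G$ as the first $t$ entries of a uniformly random ordering of $M$. We analyze an ideal version of Step 2, with successive sets $R_0=A,R_1,\dots$ and the same stopping rule. In this version, $W_j$ consists of the first $w$ points of $M\cap R_{j-1}$ in the full ordering, and $Y_j$ is a uniform subset of $E\cap R_{j-1}$ of size $\min\{b,|E\cap R_{j-1}|\}$. Whenever level $j$ is executed,

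$$
|M\cap R_{j-1}|>2\sigma N-k\ge\sigma N\ge\sigma t>w,
\tag{2}
$$

so $W_j$ exists.

Let $\tau_j$ be the position in the ordering of the last point of $W_j$, with $\tau_0=0$. Since $R_j\subseteq R_{j-1}\setminus W_j$, every point of $M\cap R_j$ comes after position $\tau_j$.

Condition on the first $\tau_{j-1}$ entries and on the sets and seeds of the earlier levels. The remaining entries are in uniformly random order, and they include all of $M\cap R_{j-1}$. Thus $W_j$ is a uniform $w$-subset of $M\cap R_{j-1}$, and Lemma 4.2 applies at every executed level. We now bound three bad events.

*The final set is too large.* Let $X_j=|M\cap R_j|$ if level $j$ is executed, and $X_j=0$ otherwise. By Lemma 4.2, $\mathbb EX_L\le(2\eta)^LN$. A final set larger than $2\sigma N$ forces $X_L>\sigma N>2^{-L}N$. This has probability at most $(4\eta)^L\le4\eta$.

*Too many exceptional points are lost.* By Lemma 4.2, the expected number lost over all levels is at most $2L\eta^3k$. The number lost exceeds $\eta k$ with probability at most $2L\eta^2\le\eta$.

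*The process reads beyond $G$.* In a random ordering of $u$ items, of which $u'\ge w$ are marked, the $w$-th marked item has expected position $w(u+1)/(u'+1)$. By (2), the conditional expectation of $\tau_j-\tau_{j-1}$ is at most $w(N+1)/(\sigma N+1)\le w/\sigma$. The last position used therefore has expectation at most $Lw/\sigma\le\eta t$. It exceeds $t$ with probability at most $\eta$.

Outside these events, the ideal process is one of the computations enumerated in Step 2, and its final set is the required member. ∎

**Lemma 4.4.** *Let $\gamma<k/|A|<\eta^4$. Then $\operatorname{Shrink}(A,c,k)$ returns a set $C\subseteq A$ of fresh points with $|C|\le|A|/2$, and its expected number of requests is*

$$\tilde O\Big(\frac Q{\omega_0}\Big(1+\frac{\sqrt\beta}{\gamma}\Big)\Big).$$

*If $A$ has at most $k$ exceptional points, then with probability at least $1-8\eta$, at most $3\eta k$ exceptional points of $A\setminus C$ are still fresh.*

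*Proof.* The size bound holds because $\sigma\le1/4$. We will use that $r\le\sigma$ and $\beta\le200\gamma\le200r\le\eta^3$.

We first bound the number of requests. Steps 2 and 3 use at most $4t/\omega_0=\tilde O(Q/(\sigma\omega_0))$ requests in expectation, and $1/\sigma\le4+\sqrt\beta/\gamma$.

Step 6 is free when $|\mathcal L|=1$. When $|\mathcal L|\ge2$, we have $\ln(2|\mathcal L|/\eta)\le\log_2(4/\eta)\ln|\mathcal L|$. In both cases its expected cost is

$$
\tilde O\Big(\frac{vN\ln|\mathcal L|}{\omega_0k^2}\Big).
\tag{3}
$$

- If $c=1$, then $\ln|\mathcal L|\le bL\ln(N+1)=\tilde O(\beta Q)$. So (3) is $\tilde O(\sigma\beta Q/(\omega_0r^2))$, and $\sigma\beta/r^2\le\sqrt\beta/r\le\sqrt\beta/\gamma$.
- If $c=0$, then $\ln|\mathcal L|\le(z+bL)\ln(N+1)=\tilde O(rQ)$. So (3) is $\tilde O(Q/\omega_0)$.

These estimates remain valid when $\beta Q$ or $rQ$ is much smaller than one, because $b$ and $z$ are rounded down.

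We turn to correctness. If all of $A$ is requested, there is nothing to prove. We may therefore assume that Step 2 does not return. Then $t<N/4$, while at least $N/2$ points are regular.

**Claim 1.** *With probability at least $1-7\eta$, Step 5 is reached and some member of $\mathcal L$ omits at most $\eta k$ exceptional points.*

*Proof of Claim 1.* If $c=1$, the number of found points is binomial with mean at least $2t$. By (1), it is below $t$ with probability at most $e^{-t/4}\le\eta$. Conditionally on it being at least $t$, symmetry makes $G$ a uniform sequence of distinct regular points. Lemma 4.3 now applies.

If $c=0$, let $G$ be the first $t$ regular points in the ordering. This is again a uniform sequence. Let $F$ be the set of exceptional points that precede its last entry, so that $G=G_F$. Each exceptional point belongs to $F$ with probability at most $2t/N$. Hence $\mathbb E|F|\le2tr$ and $\Pr[|F|>z]\le\eta$. Combine this with Lemma 4.3 by a union bound.

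**Claim 2.** *Condition on the history up to Step 6, and suppose that this step does not request all of $A'$ by having $p\ge1$. With probability at least $1-\eta$, the selected set contains at most $2\eta k$ fewer exceptional points than any other member of $\mathcal L$.*

*Proof of Claim 2.* Assume $|\mathcal L|\ge2$. A member with $a$ positive points contains a binomial number of found points, with mean $p\omega a$. For both values of $c$ we have $a\le v$ and $k\le v$. By (1), the count deviates from its mean by $p\omega\eta k$ or more with probability at most

$$
2\exp\Big(-\frac{p\omega\eta^2k^2}{3v}\Big)\le\frac{\eta}{|\mathcal L|}.
$$

Suppose that no member deviates this much. If $c=0$, the selected set maximizes the number of positive points up to $2\eta k$. If $c=1$, it minimizes this number up to $2\eta k$. All members have the same size, so in that case it maximizes the number of negative points up to $2\eta k$. This proves Claim 2.

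Step 5 removes no fresh point from any member. The two claims therefore show that, with probability at least $1-8\eta$, at most $3\eta k$ fresh exceptional points lie outside the returned set. ∎

**Theorem 4.5.** *Algorithm 3 can be cut off after*

$$
\tilde O\Big(\frac{Q(1+\sqrt\beta/\gamma)+d}{\omega_0}\Big)
$$

*requests so that the following holds. For every $\ell\in\mathcal H$ and every $\omega\ge\omega_0$, with probability at least $3/4$, the output is wrong on at most $\gamma n$ fresh points of $U$.*

*Proof.* We show by induction that, outside a small failure event, $f$ is wrong on at most $k$ fresh points at the start of each iteration. This is trivial for $i=0$.

Since $i\le L-1$, we have $k>\gamma n$. Hence every call to $\operatorname{Shrink}$ has $\gamma<k/|A_c|<\eta^4$. Each call at least halves $A_c$, so an iteration makes at most $2L$ calls. By Lemma 4.4, with probability at least $1-16L\eta$, the classifier $f$ is wrong on at most $6L\eta k\le k/4$ fresh points outside $C$.

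Inside $C$ we use the passive PU rule of Liu et al. (2002). If the probing rate $p$ is at least one, no fresh point remains in $C$. Otherwise, a hypothesis that misses more than $k/8$ positive points of $C$ contains all found points with probability at most $e^{-p\omega k/8}\le\eta(n+1)^{-d}$. By Sauer's lemma, $\mathcal H$ has at most $(n+1)^d$ traces on $C$. So with probability at least $1-\eta$, the chosen $h$ has at most $k/8$ false negatives in $C$.

The target $\ell$ is a candidate, so $|h\cap C|\le|\ell\cap C|$. Thus $h$ has no more false positives than false negatives in $C$. The updated $f$ is therefore wrong on at most $k/4+k/4=k/2$ fresh points, which completes the induction step.

After $L$ iterations the bound is $n2^{-L}\le\gamma n$. The total failure probability is at most $17L^2\eta<1/8$.

Since $|C|\le2k/\eta^4$, each probe of $C$ costs $\tilde O(d/\omega_0)$ in expectation. Together with Lemma 4.4, this bounds the expected total cost by the stated quantity. Cutting off at eight times that bound adds at most $1/8$ to the failure probability. ∎

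## 5 Analysis with Arbitrary $\mathcal D$

A pool drawn from a general distribution contains repeated instances, and all copies share one coin. We group the distinct instances by multiplicity, which makes each group nearly uniform, and apply Theorem 4.5 to each group. The set of requested points depends on the sample, so we include it in the uniform convergence argument.

From here on, $\tilde O$ hides factors polylogarithmic in $\Lambda(\alpha)/(\alpha\omega_0\delta)$.

**Theorem 5.1.** *Let $0<\alpha\le\varepsilon<1/9$, $\omega_0\in(0,1]$ and $\delta\in(0,1)$, and put*

$$
\Gamma=\frac{\Lambda(\alpha)}{\omega_0}\Big(1+\frac{\sqrt\alpha}{\varepsilon}\Big).
$$

*There is an active PU learner that draws $\tilde O(\Gamma/\varepsilon)$ unlabeled points, makes $\tilde O(\Gamma)$ requests, and has the following guarantee. For every distribution $\mathcal D$, every $\ell\in\mathcal H$ and every $\omega\ge\omega_0$, its output has $\operatorname{err}^\star_{\mathcal D}\le\varepsilon$ with probability at least $1-\delta$.*

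*Proof.* Take the labeler of Lemma 2.6 and set $\gamma=\varepsilon/48$. Then $\beta=4\alpha\le\min\{1,200\gamma\}$, as Section 4 requires.

Draw a pool of $m$ points, where $m$ is fixed below, and let $\hat{\mathcal D}$ be its empirical measure. Put $\nu=1+\lfloor\log_2m\rfloor$. For $0\le j<\nu$, let $U_j$ be the set of distinct instances whose multiplicity lies in $[2^j,2^{j+1})$.

On each $U_j$, run the algorithm of Theorem 4.5 a total of $\lceil8\ln(2\nu/\delta)\rceil$ times, each time on the points of $U_j$ that are still fresh. A successful run is wrong on at most $\gamma|U_j|$ of the points that are fresh after all runs. Choose a central output with respect to Hamming distance on those points.

By Remark 2.4, with probability at least $1-\delta/2$, the resulting labeling $f$ is wrong on at most $\varepsilon|U_j|/16$ fresh points of $U_j$, for every $j$. Let $Z$ be the set of all requested instances. Multiplicities within a group differ by less than a factor of two, so

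$$
\hat{\mathcal D}\big((f\triangle\ell)\setminus Z\big)\le\varepsilon/8 .
$$

Let $\hat h\in\mathcal H$ minimize $\hat{\mathcal D}((h\triangle f)\setminus Z)$. The triangle inequality gives

$$
\hat{\mathcal D}\big((\hat h\triangle\ell)\setminus Z\big)\le\varepsilon/4 .
\tag{4}
$$

By Theorem 2.3, $d=O(\Lambda(\alpha))$. So the number of requests is at most a deterministic quantity $q(m)=\Gamma\cdot\operatorname{polylog}(m/(\alpha\delta))$. The set in (4) belongs to the family

$$
\mathcal F=\{(h\triangle\ell)\setminus Z' : h\in\mathcal H,\ Z'\subseteq\mathcal X,\ |Z'|\le q(m)\},
$$

which does not depend on the sample. Its members are intersections of sets from two families of VC dimensions at most $d$ and $q(m)$. Hence $\mathcal F$ has VC dimension $O(d+q(m))$.

Since $q(m)$ grows only polylogarithmically in $m$, some $m=\tilde O(\Gamma/\varepsilon)$ meets the requirement of Theorem 2.7 with confidence parameter $\delta/2$. Fix this $m$. With probability at least $1-\delta$ in total, (4) then yields $\mathcal D((\hat h\triangle\ell)\setminus Z)\le\varepsilon$.

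The learner outputs $\hat h$, changed to $1$ on all found points. Every other point of $Z$ returned $\star$ and is not charged. ∎

**Corollary 5.2.** *For every class $\mathcal H$, every $\varepsilon\in(0,1/9)$ and every $\omega\in(0,1]$,*

$$
\Lambda^{\mathrm{PU}}_\omega(\varepsilon)
=\tilde O\Big(\frac1\omega\min\Big\{\frac{\Lambda(\varepsilon)}{\sqrt\varepsilon},\ \Lambda(\varepsilon^2),\ \Lambda(\varepsilon)^{3/2}\Big\}\Big).
$$

*Proof.* The first two bounds are Theorem 5.1 with $\alpha=\varepsilon$ and with $\alpha=\varepsilon^2$. For the third we use Theorem 2.3.

If $\mathfrak s\ge1/\varepsilon$, then $1/\varepsilon=O(\Lambda(\varepsilon))$, so $\Lambda(\varepsilon)/\sqrt\varepsilon=O(\Lambda(\varepsilon)^{3/2})$.

If $\mathfrak s<1/\varepsilon$, then $\Lambda(\varepsilon^2)=O(\mathfrak s\ln(1/\varepsilon))=O(\Lambda(\varepsilon)\ln(1/\varepsilon))$. ∎

## 6 Lower Bounds

We first record that every class pays the factor $1/\omega$.

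**Proposition 6.1.** *For every class, $\Lambda^{\mathrm{PU}}_\omega(\varepsilon)\ge\Lambda(2\varepsilon)/(8\omega)$.*

*Proof.* A supervised learner can simulate a PU learner that makes $q$ requests. It gives the pool new uniform tags, which makes the distribution continuous. It tosses each coin itself and reads a label only on heads. It needs more than $8\omega q$ labels with probability at most $1/8$, and it gives up in that case. Taking the majority of the output over tags at most doubles the error. ∎

The main lower bound uses a domain of $K$ blocks. In one block, a $1/K$ fraction of the points is negative. A supervised learner identifies that block from a single negative example, which it meets after about $K^2$ labels. A PU learner instead has to detect a relative change of $1/K$ in the response rate, at a cost of $K^2/\omega$ per block.

The set of negative points must be easy to learn from true labels on every distribution, and must also look random under PU feedback. The next lemma provides such sets.

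**Lemma 6.2.** *Let $K$ be a sufficiently large integer, $V=2^K$, $\rho=1/K$ and $q_0=K^2/100$. There is a family $\mathcal C$ of $2^K$ subsets of $[V]$ such that:*

*(a) every $B\in\mathcal C$ has $|B|\ge\rho V/2$;*

*(b) the star number of $\mathcal C$ is less than $2K^2$;*

*(c) for all $P\subseteq T\subseteq[V]$ with $|T|\le q_0$,*

$$
\frac1{|\mathcal C|}\sum_{B\in\mathcal C}\mathbf 1[B\cap P=\varnothing]\,2^{|B\cap T|}\ \ge\ 0.9\,(1-\rho)^{|P|}(1+\rho)^{|T\setminus P|}.
$$

Appendix A contains the proof.

**Theorem 6.3.** *Let $K$ be a sufficiently large integer, let $J\ge1$ be an integer, and put $\varepsilon=1/(200K^2)$. There is a class such that, for every $\omega\in[2^{-K/2},1/2]$,*

$$
\Lambda(\varepsilon)=O(JK^2\ln K)
\qquad\text{and}\qquad
\Lambda^{\mathrm{PU}}_\omega(\varepsilon)\ge\frac{JK^3}{800\,\omega}.
$$

*The lower bound holds for a uniform distribution on a finite set, known to the learner. It also holds for a known continuous distribution if the pool has at most $2^{K/2}$ points.*

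Thus the factor $1/\sqrt\varepsilon$ in Corollary 5.2 is necessary, up to logarithms, at every scale of $\Lambda(\varepsilon)$ from $1/\varepsilon$ upward. Taking $J=1$ and $\omega=1/2$ shows that the exponent $3/2$ cannot be lowered.

*Proof.* Apart from tags, the domain is $[J]\times[K]\times[V]$. It consists of $J$ groups with $K$ blocks each. A hypothesis makes a separate choice in each group $j$. Either the group is *clean*, meaning entirely positive, or its negative points are $\{j\}\times\{i\}\times B$ for some $i\in[K]$ and $B\in\mathcal C$.

**Claim 1.** $\Lambda(\varepsilon)=O(JK^2\ln K)$.

*Proof of Claim 1.* Fix any distribution and target, and let $a_j$ be the negative mass in group $j$. Label $u=\lceil16J/\varepsilon\rceil$ random points, and predict $1$ on every group in which no negative point appears. The expected error on these groups is

$$\sum_j a_j(1-a_j)^u\le J/u\le\varepsilon/16.$$

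So this error exceeds $\varepsilon/2$ with probability at most $1/8$.

In each other group we know which block contains the negative points. On the pool points of that block, run the learner of Theorem 2.3 with accuracy $\varepsilon/2$ and failure probability $1/(8J)$. By Lemma 6.2(b), this takes $O(K^2\ln K)$ labels per group. The total error is at most $\varepsilon$ with probability at least $3/4$. This proves Claim 1.

For the lower bound, let $\mathcal D$ be uniform on the domain. Use a constant tag in the discrete case and a uniform tag in the continuous case. Consider a successful PU learner with budget $q$. We may assume $q\le JK^3/\omega$. Then $\mathcal D(Z_\star)\le K^22^{-K/2}\le\varepsilon$, so success implies ordinary error at most $2\varepsilon$.

In the continuous case, two pool points have the same untagged value with probability at most $1/(2K)\le0.01$. We condition on this not happening. In both cases, the learner now has access to at most one coin per untagged point, and it fails with probability at most $0.135$.

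Draw the target at random. Independently for each group, make it clean with probability $1/2$, and otherwise choose $i$ and $B$ uniformly.

Let $\phi_j=1$ if the output is negative on more than a $1/(4K^2)$ fraction of group $j$, and let $\phi_j=0$ otherwise. We read $\phi_j=0$ as the guess that group $j$ is clean. By Lemma 6.2(a), a wrong guess implies error at least $1/(4K^2)$ within the group. When the learner succeeds, at most a fraction $8K^2\varepsilon=0.04$ of the guesses is wrong. Therefore

$$
\frac1J\sum_{j}\Pr[\phi_j\text{ is wrong}]\le0.175 .
\tag{5}
$$

Write each coin as the product of a coin of bias $2\omega$ and an independent fair coin. Reveal the first factor at every request, which can only help the learner. Call a request *effective* if it concerns a fresh point and the first factor is heads.

Let $q_j$ be the expected number of effective requests in group $j$, given that this group is clean. The expected total number of effective requests is at most $2\omega q$. Each group is clean with probability $1/2$, so $\sum_jq_j\le4\omega q$.

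**Claim 2.** $\Pr[\phi_j\text{ is wrong}]\ge0.425-q_j/(2Kq_0)$.

*Proof of Claim 2.* Let $\Pr_0$ be the law of the transcript when group $j$ is clean. Let $\Pr_i$ be its law when block $i$ of that group carries a uniformly chosen $B\in\mathcal C$.

Let $T$ be the set of effectively requested points in block $i$, and let $P\subseteq T$ be those that returned $1$. Under $\Pr_0$ the answers on $T$ are fair coins. Given $B$, the answers on $T\cap B$ are always $\star$ and the others are fair coins. Hence the likelihood ratio of $\Pr_i$ to $\Pr_0$ is the left side of Lemma 6.2(c).

Define $\Pi$ as a product over the first $\min\{|T|,\lfloor q_0\rfloor\}$ effective requests in block $i$. It has a factor $1-\rho$ for each answer $1$ and a factor $1+\rho$ for each answer $\star$. Under $\Pr_0$, it is the final value of a stopped martingale, and

$$\mathbb E_0\Pi=1,\qquad \mathbb E_0\Pi^2\le(1+\rho^2)^{q_0}\le e^{0.01}.$$

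It follows that

$$
\mathbb E_0(1-0.9\Pi)_+\le0.1+0.45\,\mathbb E_0|\Pi-1|\le0.1+0.45\sqrt{e^{0.01}-1}<0.15 .
$$

On the event $|T|\le q_0$, the likelihood ratio is at least $0.9\Pi$. Thus

$$
\Pr\nolimits_i[\phi_j=0]\ge\Pr\nolimits_0[\phi_j=0]-\Pr\nolimits_0[|T|>q_0]-0.15 .
$$

By Markov's inequality, the average of $\Pr_0[|T|>q_0]$ over $i\in[K]$ is at most $q_j/(Kq_0)$. Finally,

$$\Pr[\phi_j\text{ is wrong}]=\frac12\Pr\nolimits_0[\phi_j=1]+\frac1{2K}\sum_i\Pr\nolimits_i[\phi_j=0],$$

and Claim 2 follows.

Averaging Claim 2 over $j$ and using (5) gives $0.175\ge0.425-2\omega q/(JKq_0)$. Hence $q\ge JKq_0/(8\omega)=JK^3/(800\omega)$. ∎

Next we show that the bound of Mansouri et al. (2026) has no counterpart for distributions with atoms, even with abstention. Their disagreement coefficient $\theta$ is the supremum, over $h\in\mathcal H$ and $r>0$, of $\Delta(h,r)/r$. Here $\Delta(h,r)$ is the mass of the points on which two hypotheses within distance $r$ of $h$ disagree.

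**Proposition 6.4.** *For every $K\ge1$ there are a class and a distribution with $d\le K$, $\theta\le3K$ and class prior at least $1/3$, on which $K$ true labels identify the target. For $\omega=1/2$ and $\varepsilon=2^{-K}/4$, every PU learner with success probability $7/8$ needs at least $\frac78(4/3)^K-1$ requests on this distribution.*

*Proof.* The distribution has three parts:

- atoms $a_1,\dots,a_K$ of mass $1/(3K)$ each;
- atomless cells $I_y$ of mass $2^{-K}/3$ each, indexed by $y\in\{0,1\}^K$;
- an atomless region $I_+$ of mass $1/3$.

The hypotheses are $h_y=\{a_i:y_i=1\}\cup I_y\cup I_+$. There are $2^K$ of them, and any two differ on an atom. This gives the bounds on $d$ and $\theta$, and shows that the labels of the atoms identify $y$.

Draw $y$ uniformly and give the learner the feedback $u\in\{1,\star\}^K$ of all atoms. Fix the pool, the learner's seed and the coins in $I_+$.

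Consider the run in which every request in a cell returns $\star$. It visits at most $q$ cells. Its output is $\varepsilon$-accurate for at most one target, because any two targets differ on atomless mass greater than $2\varepsilon$. The real run coincides with this run unless the latter visits $I_y$. So the learner succeeds only if $y$ lies in a set of at most $q+1$ strings determined by $u$. This has probability at most

$$
(q+1)\sum_u\max_y\Pr[y,u]=(q+1)\Big(\frac14+\frac12\Big)^K .
$$

Since this must be at least $7/8$, the claim follows. ∎

Finally, Step 6 of Algorithm 2 compares response rates between different sets, and so relies on a common bias. This reliance cannot be avoided.

**Proposition 6.5.** *Suppose that each instance may have its own unknown bias in $\{1/2,1\}$. For every $K\ge2$ and $\varepsilon=1/(5K)$, there is a class with $\Lambda(\varepsilon)=O(K)$ for which every PU learner with success probability $7/8$ needs more than $K^2/100$ requests.*

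*Proof.* Take $K$ blocks of $K$ points each. A hypothesis is negative on an arbitrary subset of one block and positive elsewhere. If the negative mass exceeds $\varepsilon$, then $O(K)$ random labels reveal the block with probability at least $3/4$. Another $K$ labels determine the target on it.

For the lower bound, use the uniform distribution, a uniformly random block, and a uniformly random subset of that block. Give the points of the block bias $1$, and all other points bias $1/2$. The feedback then consists of independent fair coins and is independent of the block.

With at most $K^2/100$ requests, at least half of the block stays fresh with probability at least $0.98$. Given the block and the transcript, the labels of its fresh points are independent and uniform. So with probability at least $0.49$ the learner errs on at least $K/4$ fresh points. Their mass is at least $1/(4K)>\varepsilon$. ∎

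## 7 Conclusion and Open Problems

With abstention on unanswered instances, active PU learning is possible on all distributions, and every hypothesis class satisfies

$$
\frac{\Lambda(2\varepsilon)}{8\omega}\ \le\ \Lambda^{\mathrm{PU}}_\omega(\varepsilon)\ \le\ \tilde O\Big(\frac{\Lambda(\varepsilon)^{3/2}}{\omega}\Big).
$$

Both ends are reached up to logarithmic factors. The lower end is reached whenever $\mathfrak s\le1/\varepsilon$ and $\varepsilon<1/18$, and the upper end by the class of Theorem 6.3. In our analysis, the entire polynomial overhead comes from locating rare negative points inside a mostly positive region.

One open problem is to find a combinatorial parameter that places each class within this range. A second is to extend the reduction to persistent two-sided noise, where no clean sample of either label is available and Lemma 4.3 no longer applies directly. A third is to determine when the enumeration in Algorithm 1 can be replaced by an efficient search.

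## References

- Balcan, M.-F. and Feldman, V. (2013). Statistical active learning algorithms for noise tolerance and differential privacy. arXiv:1307.3102.
- Balogh, J., Morris, R. and Samotij, W. (2015). Independent sets in hypergraphs. *Journal of the AMS* 28.
- Elkan, C. and Noto, K. (2008). Learning classifiers from only positive and unlabeled data. *KDD*.
- Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *JMLR* 16. arXiv:1410.0996.
- Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation* 100.
- Haussler, D., Littlestone, N. and Warmuth, M. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115.
- Hopkins, M., Kane, D., Lovett, S. and Mahajan, G. (2022). Realizable learning is all you need. *COLT*. arXiv:2111.04746.
- Kääriäinen, M. (2006). Active learning in the non-realizable case. *ALT*.
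- Kane, D., Lovett, S., Moran, S. and Zhang, J. (2017). Active classification with comparison queries. *FOCS*.
- Liu, B., Lee, W. S., Yu, P. S. and Li, X. (2002). Partially supervised classification of text documents. *ICML*.
- Mansouri, F. and Ben-David, S. (2025). Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354.
- Mansouri, F., Zilles, S. and Ben-David, S. (2026). Active learning from positive and unlabeled examples. arXiv:2602.02081.
- Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics* 4.
- Price, E. and Zhou, Y. (2023). A competitive algorithm for agnostic active learning. *NeurIPS*. arXiv:2310.18786.
- Saxton, D. and Thomason, A. (2015). Hypergraph containers. *Inventiones Mathematicae* 201.

## Appendix A. Proof of Lemma 6.2

Draw $2^K$ sets independently, placing each element of $[V]$ in each set independently with probability $\rho$. We show that each required property fails with probability tending to zero as $K\to\infty$.

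*Distinctness and (a).* Two given sets coincide with probability at most $(1-\rho)^V\le e^{-2^K/K}$. By (1), a given set has fewer than $\rho V/2$ elements with probability at most $e^{-2^K/(8K)}$. A union bound over the at most $4^K$ pairs and the $2^K$ sets handles both requirements.

*(b).* Let $u=2K^2$. A star of size $u$ specifies $u$ distinct points, $u$ distinct sets $h_1,\dots,h_u$, and the pattern of $h_0$ on those points. These data determine all $u^2$ incidences between the points and the sets. The incidences are independent, and each takes its prescribed value with probability at most $1-\rho$. So a star of size $u$ exists with probability at most

$$
(2^K\cdot2^K\cdot2)^u(1-\rho)^{u^2}\le\exp\big(u\,[(2K+1)\ln2-2K]\big),
$$

which tends to zero.

*(c).* Fix $P\subseteq T$ with $|T|\le q_0$. For one random set $B$, let $X=\mathbf 1[B\cap P=\varnothing]\,2^{|B\cap T|}$. By independence,

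$$
\mathbb EX=(1-\rho)^{|P|}(1+\rho)^{|T\setminus P|},
\qquad
\mathbb EX^2=(1-\rho)^{|P|}(1+3\rho)^{|T\setminus P|}.
$$

Both $1/(1-\rho)$ and $(1+3\rho)/(1+\rho)^2$ are at most $e^{2\rho}$. Hence $\mathbb EX^2\le e^{K/50}(\mathbb EX)^2$.

The mean $\bar X$ of $n$ independent copies of a nonnegative variable satisfies

$$\Pr[\bar X\le\mathbb EX-a]\le\exp\!\Big(-\frac{na^2}{2\,\mathbb EX^2}\Big)$$

for every $a>0$ (Maurer, 2003). Taking $n=2^K$ and $a=0.1\,\mathbb EX$, we find that (c) fails for this pair with probability at most $\exp(-2^Ke^{-K/50}/200)$.

There are at most $(2V+1)^{q_0}=e^{O(K^3)}$ pairs $(P,T)$, so a union bound completes the proof. ∎
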